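# Minimax estimation of the drift from one realization with internal covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the drift of a diffusion type process with unit diffusion coefficient from a single realization of length $T$. The covariates are internal, their law is unrestricted, and error is measured along their observed path. For a bounded, uniformly equicontinuous class of regression functions containing the constants, uniformly consistent estimation is possible if and only if the sequential fat-shattering dimension is finite at every scale. Necessity does not require equicontinuity, and it rules out both monotone functions and splines with one unrestricted knot.

When a linear term in one further covariate is added to such a class, the minimax risk is within absolute constant factors of the minimax risk of sequential prediction. The ratio tends to $1/4$ if the class is convex and its prediction risk is slowly varying and of larger order than $\log T$. If the dimension at scale $\varepsilon$ is of order $\varepsilon^{-r}$, the minimax mean squared error in the enlarged model is of order $T^{-2/(2+r)}$. For Hölder classes, the linear coefficient itself can be estimated only at the nonparametric rate, even when its observed information is of order $T$.

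*MSC:* primary 62G08; secondary 62C20, 62M05

*Keywords:* Adaptive design; Drift coefficient; Free knot splines; Internal covariates; Minimax risk; Sequential prediction

## 1. Introduction

The covariates that drive a continuous time response often react to that response. Doses are adjusted to the patient's condition, and controls to the state of the system. Such covariates are called internal. A main attraction of partial likelihood (Cox, 1975) is that their evolution need not be modeled.

Stone and Huang (2003), cited below as SH, obtained rates of convergence for fixed and free knot spline estimates of a drift depending on such covariates. They used many independent realizations, together with upper and lower bounds on the expected occupation measure. The first extension they proposed was to one long realization. For an ergodic Markov diffusion that problem is now well understood (Dalalyan, 2005; Nickl and Ray, 2020). With general internal covariates, however, there is no stationary design to appeal to.

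In this paper we determine which classes of regression functions can be estimated from one realization when the law of the covariates is left free. The statistician has the entire record and is asked only for the drift along the path that occurred. This looks much easier than predicting the drift at each time from the past. We show that, for bounded equicontinuous classes containing the constants, it is not. The two problems have the same criterion for uniform consistency. Once the model includes one linear term in a further covariate, their minimax risks also agree up to absolute constants. In that model we obtain the minimax rate for every polynomial growth of the dimension, and the sharp constant for convex classes with slowly varying, superlogarithmic prediction risk.

Upper bounds without stationarity have been obtained by martingale methods; see van de Geer (1995), Delattre and Gaïffas (2011) and Ziemann et al. (2022). The sequential fat-shattering dimension, which extends the dimension of Littlestone (1988), is known to govern uniform martingale laws of large numbers (Rakhlin et al., 2015) and online regression (Rakhlin and Sridharan, 2014). Foster et al. (2024) studied prediction from the output of retrospective estimates. These results do not give lower bounds for retrospective estimation. Indeed, Section 2.2 exhibits a class of infinite dimension that can be estimated.

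The closest lower bounds that we know concern linear and kernel models. Lai and Wei (1982) showed that feedback can make least squares inconsistent. Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) studied the statistical cost of adaptive design in such models. Our use of a covariate that imitates a posterior mean is a nonlinear form of a device found in that literature. Our upper bounds use exponential weighting (Vovk, 1998; Yang and Barron, 1999) and the fractional covers of Alon et al. (2021) and Block et al. (2021). The new steps are a rejection scheme that makes a shattered tree look like a single function, the conversion of an arbitrary predictor into a cover with an asymptotically exact constant, and a selection rule that gains a factor of four from convexity alone.

Section 2 contains the setup and the results. Section 3 contains the preliminary lemmas, and Section 4 the proofs of the theorems. The applications and examples are verified in Appendix A.

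Throughout, $T\ge2$. The letters $c$ and $C$ denote positive absolute constants whose values may change. The symbols $\lesssim$ and $\asymp$ allow constants that depend on the class but not on $T$. We write KL for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information, both with natural logarithms.

## 2. Statement of results

### 2.1. Setup

Let $\mathscr X$ be a separable metric space. A *path* is a left-continuous function from $(0,T]$ to $\mathscr X$ that has right limits on $[0,T)$. A *model* for a bounded Borel function $\eta$ on $\mathscr X$ is a filtered probability space carrying a Wiener process $W$, an adapted process $X$ whose trajectories are paths, and the response
$$
dY(t)=\eta(X(t))\,dt+dW(t),\qquad Y(0)=0. \tag{2.1}
$$
Nothing else is assumed about $X$. As in partial likelihood, its law is a nuisance parameter that may vary with $\eta$.

We identify a function $h$ on $\mathscr X$ with the process $h(X(t))$ and write
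$$
\langle a,b\rangle=\int_0^Tab\,dt,\qquad \|a\|^2=\langle a,a\rangle,\qquad W(a)=\int_0^Ta\,dW .
$$
An *estimate* $\hat\eta(t)$ is a measurable, possibly randomized, function of $t$ and the complete record $(X,Y)$. For a class $\mathbb H$ set
$$
R(\mathbb H,T)=\inf_{\hat\eta}\sup E\|\hat\eta-\eta\|^2,
$$
where the supremum is over $\eta\in\mathbb H$ and all models for $\eta$. Thus $R/T$ is the minimax mean squared error, and uniform consistency means that $R=o(T)$.

A *predictor* $p$ is a progressively measurable function of $(t,X,Y)$, so that $p(t)$ uses only the record up to time $t$. Set
$$
S(\mathbb H,T)=\inf_p\sup E\|p-\eta\|^2,
$$
where the supremum is now over $\eta\in\mathbb H$ and *nonrandom* covariate paths.

We also consider the partly linear class
$$
\mathbb H^+=\{(x,u)\mapsto h(x)+\beta u:\ h\in\mathbb H,\ 0\le\beta\le1\}
$$
on $\mathscr X\times[-1,1]$, whose covariate process is written $(X,U)$. Lower bounds for $\mathbb H^+$ apply to any additive or saturated model that contains it.

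**Assumption 2.1.** The members of $\mathbb H$ are Borel functions with values in $[-1,1]$, and $0\in\mathbb H$.

**Assumption 2.2.** The class $\mathbb H$ is uniformly equicontinuous.

**Assumption 2.3.** The class $\mathbb H$ contains all constants in $[-1,1]$.

No bound below depends on the modulus of continuity in Assumption 2.2. That assumption holds for *every* class on a countable set with the discrete metric, where the paths are step functions.

A *tree* of depth $k$ assigns a point $x_v\in\mathscr X$ and a real center $s_v$ to each sign sequence $v$ of length less than $k$. It is *$\varepsilon$-shattered* if for every $\sigma\in\{-1,1\}^k$ there is an $h_\sigma\in\mathbb H$ such that
$$
\sigma_i\,[h_\sigma(x_v)-s_v]\ge\varepsilon,\qquad v=(\sigma_1,\dots,\sigma_{i-1}),\quad 1\le i\le k. \tag{2.2}
$$
The sequential fat-shattering dimension $d(\varepsilon)$ is the supremum of the depths of such trees.

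### 2.2. Consistency

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.3 hold.*

(i) *If $d(2\varepsilon)=\infty$, then $R(\mathbb H,T)\ge\varepsilon^2T/4$ for all $T$.*

(ii) *Suppose Assumption 2.2 also holds. Then $R(\mathbb H,T)=o(T)$ if and only if $d(\varepsilon)<\infty$ for all $\varepsilon>0$. Moreover, $R(\mathbb H,T)=O(T^{1-a})$ for some $a>0$ if and only if $d(\varepsilon)=O(\varepsilon^{-r})$ as $\varepsilon\to0$ for some $r>0$.*

SH require their splines to have order at least two and their knots to satisfy a mesh ratio condition, their (2.1). For one realization, neither requirement can simply be dropped. For $m\ge1$ and $0<\gamma<1$, consider the spline of order $m$ with one knot given by
$$
h_\gamma(x)=2(1-x/\gamma)^{m-1}\operatorname{ind}(x<\gamma)-1,\qquad 0\le x\le1 .
$$

**Corollary 2.1.** *Suppose Assumption 2.1 holds.*

(i) *If $\mathbb H$ contains all the $h_\gamma$ of some order $m$, then $R(\mathbb H,T)\ge T/4$. When $m=1$, it suffices that $\gamma$ range over a nondegenerate interval.*

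(ii) *Suppose Assumption 2.2 holds. Suppose also that every member of $\mathbb H$ is within $\rho\le1$, in the supremum norm, of a member of the free knot family of SH of dimension $N\le T$. Then*
$$
R(\mathbb H^+,T)/T\lesssim\rho^2+N(\log T)/T,
$$
*with a constant depending only on the domain, the orders and the mesh ratios.*

The functions $h_\gamma$ are monotone, and they are convex when $m\ge2$. Hence neither bounded monotone functions nor bounded convex functions can be estimated uniformly consistently, by any method. For nonrandom covariate paths, the usual entropy bounds give risk $O(T^{1/3})$ for bounded monotone functions and $O(\log T)$ for the family $h_\gamma$; see van de Geer (2000).

Some condition like Assumption 2.3 is needed in Theorem 2.1. The class of functions $\operatorname{ind}(x<\gamma)$, $0\le\gamma<1$, on $[0,1]$ has $d(1/2)=\infty$, yet $R\le2\sqrt T+1$. Adjoining the single constant $1/2$ raises the risk to at least $T/16$. Thus, with internal covariates, estimability is not preserved under finite unions.

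### 2.3. Estimation and prediction

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold. Set $\kappa=1/4$ if $\mathbb H$ is convex and $\kappa=1$ otherwise. For every integer $K\ge1$,*
$$
\tfrac14S(\mathbb H,T)\le R(\mathbb H^+,T)\le(\kappa+CK^{-1/5})\,S(\mathbb H,KT)+C(K+\log T). \tag{2.3}
$$
*Consequently:*

(i) *If Assumption 2.3 holds and $T\ge20$, then $\frac14S(\mathbb H,T)\le R(\mathbb H^+,T)\le CS(\mathbb H,T)$.*

(ii) *If $\mathbb H$ is convex, $S(\mathbb H,2T)/S(\mathbb H,T)\to1$ and $S(\mathbb H,T)/\log T\to\infty$, then $R(\mathbb H^+,T)/S(\mathbb H,T)\to1/4$.*

The next result expresses the risk through the dimension. Set $\psi(T)=\sup_{\varepsilon>0}\min\{d(\varepsilon),T\varepsilon^2\}$.

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2 hold. Then*
$$
c\,\psi(T)\le R(\mathbb H^+,T)\le C[1+\psi(T)]\log^2T .
$$
*If $d(\varepsilon)\asymp\varepsilon^{-r}$ as $\varepsilon\to0$, where $0<r<\infty$, then $R(\mathbb H^+,T)/T\asymp T^{-2/(2+r)}$.*

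Three examples show the range of behavior.

(a) Let $\mathbb H$ be the unit Hölder ball of smoothness $\mu>0$ on $[0,1]^L$. Then $R(\mathbb H^+,T)/T\asymp T^{-2\mu/(2\mu+L)}$, so the rate of Stone (1982) is unaffected by feedback.

(b) Let $\mathbb H$ consist of the functions $\sum_{k\ge1}\theta_k\cos\pi kx$ on $[0,1]$ with $|\theta_k|\le2^{-k}$. Then $R(\mathbb H^+,T)\sim(\log T)^2/(16\log2)$.

(c) Fix $r>0$. Let $\mathbb H$ consist of the functions $a\operatorname{ind}(x\le\gamma)$ on the positive integers, where $\gamma\ge1$ and $0\le a\le(\log_22\gamma)^{-1/r}$. Then $R(\mathbb H^+,T)\asymp T^{r/(2+r)}$.

In (b) and (c) the risk for nonrandom covariates is $O(\log T)$. So feedback can turn a nearly parametric rate into any slower polynomial rate.

### 2.4. The linear coefficient

With independent observations, the coefficient in a partly linear model can be estimated at the parametric rate under suitable conditions (Chen, 1988). Let $\tilde U$ be the residual of $U$ after projection in $L_2[0,T]$ on all square-integrable functions of $X(t)$. Call $\mathcal J=\|\tilde U\|^2$ the *observed information* for $\beta$. For nonrandom covariates, $\int\tilde U\,dY/\mathcal J$ has mean $\beta$ and variance $1/\mathcal J$. For internal covariates no estimate behaves in this way.

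**Theorem 2.4.** *Let $\mathbb H$ be the Hölder ball in (a). There is an absolute constant $\lambda_0>0$ such that, for each fixed $\lambda\in(0,\lambda_0]$, as $T\to\infty$,*
$$
\inf_{\hat\beta}\sup E\big[(\hat\beta-\beta)^2\operatorname{ind}(\mathcal J\ge\lambda T)\big]\asymp T^{-2\mu/(2\mu+L)},
$$
*where the supremum is over all models for members of $\mathbb H^+$. The lower bound holds even if $X$ is nonrandom and $U$ is a known function of the past of $Y$.*

**Remark.** These are worst-case results over the law of the covariates. The least favorable covariates for Theorem 2.1 depend on $\eta$ and change arbitrarily quickly. That theorem therefore says nothing about covariates updated only at a fixed time step, and it does not conflict with the results of SH for independent realizations. Our estimates depend on $\mathbb H$, and we make no claim about their computational cost.

## 3. Preliminary lemmas

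We use three standard facts; for the underlying stochastic calculus see Liptser and Shiryaev (2001). Let $a$ be bounded and progressively measurable.

First, let $dP'/dP=\exp\{W(a)-\|a\|^2/2\}$. By Girsanov's theorem, $W-\int a\,dt$ is a Wiener process under $P'$. Together with Pinsker's inequality, this gives
$$
\mathrm{KL}(P,P')=\tfrac12E\|a\|^2,\qquad \sup_F|P(F)-P'(F)|\le\tfrac12(E\|a\|^2)^{1/2}. \tag{3.1}
$$
Second, for $z,b>0$,
$$
P(|W(a)|\ge z,\ \|a\|\le b)\le2\exp(-z^2/2b^2). \tag{3.2}
$$
Third, let $dY=\xi(t)\,dt+dW$, where the bounded signal $\xi$ is determined by a random parameter $\theta$ independent of $W$. Then, by Duncan (1970),
$$
\int_0^\Delta E\operatorname{var}\{\xi(t)\mid Y(s),s\le t\}\,dt=2I(\theta;Y|_{[0,\Delta]}). \tag{3.3}
$$

We may take all estimates to be bounded by 2, and all predictors for $\mathbb H$ to be bounded by 1.

### 3.1. Reduction to countably many paths

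Fix a countable dense subset $\mathscr D$ of the covariate space; for $\mathbb H^+$ take a product set. Call a path *simple* if it is a step function with values in $\mathscr D$ and rational jump times. There are countably many simple paths.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, $R(\mathbb H^+,T)$ and $S(\mathbb H,T)$ are unchanged when the covariate paths are required to be simple.*

**Proof.** Let $x$ be a path and let $\delta>0$ be rational. Set $t_0=0$ and
$$
t_{i+1}=\inf\{t>t_i:\operatorname{dist}(x(t),x(t_i+))>\delta\}\wedge T .
$$
Since $x$ has one-sided limits, $T$ is reached in finitely many steps. For $t_i<T$, let $t_i'$ be the least multiple of $\delta2^{-i}$ exceeding $t_i$, and let $z_i$ be the first point of $\mathscr D$ within $\delta$ of $x(t_i+)$. Set $x'(t)=z_i$ for the largest $i$ with $t_i'<t$, using a fixed point of $\mathscr D$ if there is no such $i$.

The path $x'$ is simple, and the map $x\mapsto x'$ is measurable and nonanticipating. Also $\operatorname{dist}(x,x')\le2\delta$ outside a set of measure at most $2\delta$. Hence, given $\varepsilon>0$, we can choose $\delta$ so that $\|\eta(x)-\eta(x')\|^2\le\varepsilon$ for all $x$ and $\eta$.

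Apply an estimate or predictor designed for simple paths to $(X',Y)$. The change of measure in (3.1) with $a=\eta(X')-\eta(X)$ produces a model with covariate $X'$. So the maximal risk increases by at most $16T\sqrt\varepsilon$. Let $\varepsilon\to0$. □

### 3.2. Two explanations of one record

**Lemma 3.2.** *Let $\mathbb F$ be a class bounded by 2. Suppose (2.1) holds with $\eta$ drawn at time zero from a finite subset of $\mathbb F$. Let $(\mathscr O_t)$ be a subfiltration to which $X$ and $Y$ are adapted, and let $p(t)$ be a progressive version of $E[\eta(X(t))\mid\mathscr O_t]$. Then, for each $g\in\mathbb F$,*
$$
R(\mathbb F,T)\ge\tfrac14E\|\eta-g\|^2-4T(E\|p-g\|^2)^{1/2}.
$$
*If $p=g(X)$, the law of $(X,Y)$ is exactly that of a model for $g$.*

**Proof.** The process $Y-\int p\,dt$ is a continuous $(\mathscr O_t)$-martingale with quadratic variation $t$, and hence a Wiener process. This proves the last assertion. In general, apply (3.1) to this Wiener process with $a=g-p$. We obtain a measure $P'$ which, with the filtration $(\mathscr O_t)$, is a model for $g$.

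Since $P$ is a mixture of models, twice the maximal risk of any estimate is at least
$$
E\|\hat\eta-\eta\|^2+E'\|\hat\eta-g\|^2\ge E\big(\|\hat\eta-\eta\|^2+\|\hat\eta-g\|^2\big)-8T(E\|p-g\|^2)^{1/2}.
$$
The sum in parentheses is at least $\|\eta-g\|^2/2$. □

To use this lemma without an extra covariate, we must choose $X$ so that the posterior mean stays at $g$. Simply descending a shattered tree does not achieve this, since early observations may carry information about later signs. We therefore skip levels at random.

**Lemma 3.3.** *Suppose Assumption 2.1 holds, and let $g\in\mathbb H$. If there is an $\varepsilon$-shattered tree of depth $k$ with centers $s_v=g(x_v)$, then*
$$
R(\mathbb H,T)\ge\varepsilon^2T/4-CT^2k^{-1/6}.
$$

**Proof.** Let $\sigma$ be uniform and set $\eta=h_\sigma$. Divide $(0,T]$ into $n=\lceil k^{1/3}\rceil$ slots of length $\Delta=T/n$. We visit the levels of the tree in order and keep a record, which generates $(\mathscr O_t)$.

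On arrival at level $i$, the record $\mathscr G_i$ consists of $v=(\sigma_1,\dots,\sigma_{i-1})$, the earlier decisions, and the response observed so far. Set
$$
\xi=\eta(x_v)-g(x_v),\qquad m_\pm=E[\,|\xi|\operatorname{ind}(\sigma_i=\pm1)\mid\mathscr G_i].
$$
Given $\sigma$ and $\mathscr G_i$, accept the level with probability $\min(m_+,m_-)/m_{\sigma_i}$. If it is accepted, hold $X$ at $x_v$ during the next slot, and add $\sigma_i$ to the record at the end of that slot. If it is rejected, add $\sigma_i$ at once.

Stop when all $n$ slots are used or all $k$ levels are completed. Let $F$ be the event that unused slots remain. On $F$, hold $X$ at the root of the tree for the remaining time. By (2.2), $\|\eta-g\|^2\ge\varepsilon^2T$ in every case.

Since $\xi$ has sign $\sigma_i$, its conditional mean given $\mathscr G_i$ and acceptance is zero. By (3.3), one slot carries conditional information at most $\Delta/2$ about $\sigma$. By Pinsker's inequality, the squared difference of the means of two laws on $[-1,1]$ is at most twice their divergence. Hence the conditional expectation of $(p-g)^2$ is at most $\Delta$ throughout an accepted slot, and
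$$
E\|p-g\|^2\le T\Delta+4TP(F). \tag{3.4}
$$

It remains to bound $P(F)$. Let $w_i=\min_\pm P(\sigma_i=\pm1\mid\mathscr G_i)$ if level $i$ is reached, and $w_i=0$ otherwise. If $w_i>0$, acceptance is certain for one value of $\sigma_i$. Thus the conditional probability of acceptance is at least $w_i$, and $\sum_iEw_i\le n$.

The conditional entropy of $\sigma_i$ at a level that is reached is at most $2\sqrt{w_i}$. Given $\mathscr G_i$ and $\sigma_i$, the decision carries no information about $\sigma$, and a slot carries at most $\Delta/2$. On $F$, the stopped record determines $\sigma$. The chain rule and the Schwarz inequality therefore give
$$
P(F)\,k\log2\le I(\sigma;\text{stopped record})\le2\sum_iE\sqrt{w_i}+T/2\le2\sqrt{kn}+T/2 .
$$
So the right side of (3.4) is at most $CT^2k^{-1/3}$, and Lemma 3.2 completes the proof. □

### 3.3. Codes

An *$(A,B)$-code* for $\mathbb H$ consists of a probability measure $Q$ and a measurable function $f(t,x,\omega)\in[-1,1]$, defined for simple paths $x$, with two properties. First, $f(t,x,\omega)$ depends on $x$ only through its restriction to $(0,t]$. Second, for each $h\in\mathbb H$ and simple $x$, there is a law $Q_{h,x}$ of $\omega$ such that
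$$
\mathrm{KL}(Q_{h,x},Q)\le A,\qquad \int\|f(\cdot,x,\omega)-h(x)\|^2\,Q_{h,x}(d\omega)\le B .
$$

**Lemma 3.4.** *Suppose Assumptions 2.1 and 2.2 hold and $\mathbb H$ has an $(A,B)$-code. With $\kappa$ as in Theorem 2.2 and $0<\alpha\le1/6$,*
$$
R(\mathbb H^+,T)\le(2\kappa+C\alpha)A+C\alpha^{-4}(B+1)+C\log T .
$$

**Proof.** By Lemma 3.1 we may assume that the paths are simple. Since $R\le4T$, we may also assume that $A\le8T$.

*A random dictionary.* The event $G=\{\|f-h\|^2\le B/\alpha\}$ has $Q_{h,x}$-probability at least $1-\alpha$. The data processing inequality gives $A\ge Q_{h,x}(G)\log[1/Q(G)]-\log2$. Draw $\omega$ from $Q$ and, independently, $\beta'$ uniformly from $[0,1]$. Along any fixed simple path, $f+\beta'U$ is then within distance $\rho$ of any given member of $\mathbb H^+$ with probability at least $\exp(-H)$, where
$$
\rho=\sqrt{B/\alpha}+1,\qquad H=\frac{A+1}{1-\alpha}+\tfrac12\log T .
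$$
Let $f_1,\dots,f_M$ be independent copies of $f+\beta'U$, where $M=\lceil T^2\exp H\rceil+1$. The underlying draws are independent of the model, and we adjoin them to its filtration at time zero.

Call $i$ *admissible* if the distance from $f_i$ to $\mathbb H^+$ along the observed path is at most $\rho$. For such $i$ choose $h_i\in\mathbb H^+$ with $\|f_i-h_i\|\le2\rho$. The choice can be made measurably from $f_i$ and the path, because there are countably many paths and $L_2[0,T]$ is separable.

Let $\Omega$ be the event on which the following hold:

1. Some $j$ satisfies $\|f_j-\eta\|\le\rho$.
2. If $\mathbb H$ is convex, then for each admissible $i$ some $k$ satisfies $\|f_k-(1-\alpha)h_i-\alpha\eta\|\le\rho$.

Condition on the data and, for the second requirement, also on $f_i$. Since $H\le CT$, we get
$$
P(\Omega^c)\le(M+1)\exp(-T^2)\le C/T. \tag{3.5}
$$

*A contrast.* Fix $b\in[1/2,1)$ and solve
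$$
dv_i=2b(f_i-p)(dY-p\,dt)-2b^2(f_i-p)^2dt,\qquad p=\frac{\sum_if_i\exp v_i}{\sum_i\exp v_i},
$$
with $v_i(0)=0$. The coefficients are bounded and Lipschitz in $v$, so there is a unique strong solution. It can be defined under Wiener measure separately for each simple path, and is therefore the same function of the data and the draws in every model.

By Itô's formula, $d\exp v_i=2b\exp(v_i)(f_i-p)(dY-p\,dt)$. These differentials sum to zero, so $\sum_i\exp v_i=M$ at all times. Set
$$
\Lambda(a)=\int_0^T(a-p)(dY-p\,dt)-b\|a-p\|^2,\qquad \Pi=\|p-\eta\| .
$$
Since $v_i(T)=2b\Lambda(f_i)$,
$$
\Lambda(f_i)\le\frac{\log M}{2b}\quad\text{for all }i,\qquad \Lambda(\eta)=W(\eta-p)+(1-b)\Pi^2. \tag{3.6}
$$
Expanding the squares gives
$$
\Lambda(a)-\Lambda(a')=W(a-a')+\langle a-a',\,(1-2b)(\eta-p)-b(a-\eta)-b(a'-\eta)\rangle,
$$
and hence
$$
\Lambda(a)-\Lambda(a')\le|W(a-a')|+\|a-a'\|\,(\Pi+\|a-\eta\|+\|a'-\eta\|). \tag{3.7}
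$$
Stochastic integrals are always formed for fixed indices before random indices are substituted.

Let $\Xi$ be the maximum of $|W(a)|\operatorname{ind}(\|a\|\le3\rho)$ over the processes $f_j-\eta$ and $(1-\alpha)f_i+\alpha f_j-f_k$. There are at most $2M^3$ of them, so (3.2) gives $E\Xi\le C\rho\sqrt{\log M}$. Also, $W(p-\eta)$ has mean zero and variance at most $16T$. Using (3.5), we obtain
$$
E\Xi/\alpha\le\alpha\log M+C\rho^2/\alpha^3,\qquad E[W(p-\eta)\operatorname{ind}(\Omega)]\le C. \tag{3.8}
$$
On $\Omega$, by (3.6) and (3.7),
$$
\Lambda(f_j)\ge W(\eta-p)+(1-b)\Pi^2-\Xi-\rho(\Pi+\rho). \tag{3.9}
$$

*General classes.* Take $b=1/2$ and $\hat\eta=p$. By (3.6), (3.9) and the inequality $2\rho\Pi\le\alpha\Pi^2+\rho^2/\alpha$, on $\Omega$ we have
$$
(1-\alpha)\Pi^2\le2\log M+2W(p-\eta)+2\Xi+C\rho^2/\alpha. \tag{3.10}
$$

*Convex classes.* Take $b=1-\alpha$ and $\hat\eta=f_i$, where $i$ maximizes $\Lambda(f_i)$ among admissible indices. If there are none, take $\hat\eta=0$. On $\Omega$ let $j$ and $k$ be as in its definition, and set
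$$
a=(1-\alpha)f_i+\alpha f_j,\qquad D=\|f_i-f_j\|.
$$
Then $\|a-f_k\|\le3\rho$, $\|a-\eta\|\le D+\rho$ and $\|f_k-\eta\|\le D+4\rho$. By convexity $k$ is admissible, so $\Lambda(f_k)\le\Lambda(f_i)$. Since $\Lambda$ is quadratic,
$$
\Lambda(a)=(1-\alpha)\Lambda(f_i)+\alpha\Lambda(f_j)+\alpha(1-\alpha)^2D^2 .
$$
Together with (3.6), (3.7) and (3.9), this yields
$$
\begin{aligned}
(1-\alpha)^2D^2&\le\Lambda(f_i)-\Lambda(f_j)+\alpha^{-1}[\Lambda(a)-\Lambda(f_k)]\\
&\le\frac{\log M}{2(1-\alpha)}+W(p-\eta)-\alpha\Pi^2+\frac{2\Xi+\rho(4\Pi+6D+16\rho)}{\alpha}.
\end{aligned}
$$
Now $4\rho\Pi/\alpha\le\alpha\Pi^2+4\rho^2/\alpha^3$ and $6\rho D/\alpha\le\alpha D^2+9\rho^2/\alpha^3$. Therefore
$$
(1-3\alpha)D^2\le\frac{\log M}{2(1-\alpha)}+W(p-\eta)+\frac{2\Xi}\alpha+\frac{C\rho^2}{\alpha^3}. \tag{3.11}
$$
Moreover, $\|\hat\eta-\eta\|^2\le(1+\alpha)D^2+2\rho^2/\alpha$.

*Conclusion.* The loss on $\Omega^c$ is at most $16T$. Take expectations over $\Omega$ in (3.10) or (3.11), and use (3.5) and (3.8). In both cases
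$$
E\|\hat\eta-\eta\|^2\le(2\kappa+C\alpha)\log M+C\rho^2/\alpha^3 .
$$
Substituting the values of $M$ and $\rho$ proves the lemma. □

The next lemma builds a code by running a predictor on responses simulated from its own predictions.

**Lemma 3.5.** *Suppose Assumption 2.1 holds. If $K\ge1$ and $S'>S(\mathbb H,KT)$, then $\mathbb H$ has an $(S'/2,S'/K)$-code.*

**Proof.** The rescaling $y(t)=K^{-1/2}Y(Kt)$ gives a predictor $p$ for the experiment
$$
dy=\sqrt K\,h(x(t))\,dt+dW,\qquad 0\le t\le T, \tag{3.12}
$$
with $\sup_{h,x}E\|p-h\|^2<S'/K$.

We first delay its use of $y$. For $i\delta<t\le(i+1)\delta$, let $p'(t,x,y)$ be the average of $p(t,x,y')$, where $y'$ agrees with $y$ up to time $i\delta$ and then has independent Wiener increments. By Jensen's inequality and (3.1), the risk increases by at most $2T\sqrt{K\delta}$. For small $\delta$ it remains below $S'/K$.

Let $Q$ be Wiener measure. Because of the delay, the equation $dy=\sqrt K\,p'(t,x,y)\,dt+d\omega$ can be solved uniquely, one interval at a time, for every continuous $\omega$. Set $f(t,x,\omega)=p'(t,x,y)$, which does not anticipate $x$.

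Let $Q_{h,x}$ be the law of $\omega=y-\sqrt K\int p'\,dt$ when $y$ follows (3.12). Under this law $E\|f-h\|^2\le S'/K$. By (3.1), $\mathrm{KL}(Q_{h,x},Q)\le\frac K2E\|p'-h\|^2\le S'/2$. □

The last lemma is a continuous time version of the multiscale fractional cover of Block et al. (2021).

**Lemma 3.6.** *Suppose Assumption 2.1 holds, $J\ge0$, and $d_j=d(2^{-j})<\infty$ for $1\le j\le J$. Then $\mathbb H$ has an $(A,B)$-code with*
$$
A+B\le C\Big\{T4^{-J}+\sum_{j=1}^Jd_j\log(\mathrm e+T4^{-j}/d_j)\Big\},
$$
*where terms with $d_j=0$ are zero.*

**Proof.** Set $\varepsilon_j=2^{-j}$, and call the intervals $[l\varepsilon_j,(l+1)\varepsilon_j)$ the cells of level $j$. For nonempty $V\subset\mathbb H$ and $z\in\mathscr X$, set $V(z,I)=\{h\in V:h(z)\in I\}$. Call a cell $I$ *full* if $V(z,I)$ is nonempty and has the same dimension as $V$ at scale $\varepsilon_j$.

Two full cells cannot be separated by $2\varepsilon_j$ or more. Otherwise their trees could be joined under the root $z$ to form a deeper tree for $V$. Let $q_j(V,z)$ be a point of $[-1,1]$ in a full cell, or zero if there is none. It follows that
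$$
h\in V,\quad |h(z)-q_j(V,z)|>4\varepsilon_j\quad\Longrightarrow\quad\text{the cell containing }h(z)\text{ is not full}. \tag{3.13}
$$

The code maintains classes $V_1,\dots,V_J$, each initially equal to $\mathbb H$. Put $q_0=0$ and $q_j(t)=q_j(V_j(t-),x(t))$. Set $\tilde q_0=0$, and let $\tilde q_j$ be the point nearest to $q_j$ among those within $12\varepsilon_j$ of $\tilde q_{j-1}$. The output is $f=\tilde q_J$.

Under $Q$, $\omega$ consists of independent Poisson processes $N_{jl}$ of rate $d_j/T$, for $1\le j\le J$ and $1\le l\le17$. When $N_{jl}$ jumps at time $t$, let $I$ be the $l$th of the 17 cells of level $j$ that meet $[q_{j-1}(t)-8\varepsilon_j,\,q_{j-1}(t)+8\varepsilon_j]$. Replace $V_j$ by $V_j(x(t),I)$, unless this class is empty.

Fix $h$ and $x$. Call level $j$ *wrong* at time $t$ if $|q_j(t)-h(x(t))|>4\varepsilon_j$; level 0 is never wrong. If $j$ is the first wrong level, the cell containing $h(x(t))$ is one of the 17 above. Under $Q_{h,x}$, give the corresponding process intensity $\varepsilon_j^2$ and all others intensity zero. When no level is wrong, all intensities are zero.

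Under this law $h$ remains in every $V_j$. By (3.13), the number $n_j$ of jumps at level $j$ is at most $d_j$, and a level with $d_j=0$ is never wrong. Let $\tau_j$ be the total time for which $j$ is the first wrong level. Then $\varepsilon_j^2E\tau_j=En_j\le d_j$. At such times $\tilde q_i=q_i$ for $i<j$, so $|f-h|\le8\varepsilon_j+24\varepsilon_j$. When no level is wrong, $|f-h|\le4\varepsilon_J$. Thus
$$
E\|f-h\|^2\le16T4^{-J}+32^2\sum_jd_j .
$$
Finally, the likelihood formula for counting processes gives, $Q_{h,x}$-almost surely,
$$
\log\frac{dQ_{h,x}}{dQ}=\sum_{j:\,d_j>0}\Big[n_j\log\frac{T\varepsilon_j^2}{d_j}-\varepsilon_j^2\tau_j+17d_j\Big]\le18\sum_{j:\,d_j>0}d_j\log\Big(\mathrm e+\frac{T4^{-j}}{d_j}\Big).\qquad\square
$$

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.1

Let $0<\varepsilon\le1/2$, and take a $2\varepsilon$-shattered tree of depth $n$. Its centers lie in $[-1,1]$. Divide this interval into $\lceil1/\varepsilon\rceil$ equal parts, and color each node by the part containing its center.

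We use a standard coloring argument (see Alon et al., 2019). An embedded subtree is one in which the left and right successors of a node are among its left and right descendants, respectively. Let $k_l$ be the greatest depth of an embedded subtree of color $l$. We claim that $\sum_lk_l\ge n$, and argue by induction on $n$. The vector $(k_l)$ dominates the corresponding vectors for the two halves of the tree, each of which has sum at least $n-1$. If those two vectors differ, their coordinatewise maximum has sum at least $n$. If they agree, the root increases the coordinate of its own color by one. This proves the claim.

Hence some color has an embedded subtree of depth $k\ge n/\lceil1/\varepsilon\rceil$. Replace its centers by the midpoint of the corresponding part. The result is an $\varepsilon$-shattered tree centered at a constant, which belongs to $\mathbb H$. By Lemma 3.3, for every positive integer $n\le d(2\varepsilon)$,
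$$
R(\mathbb H,T)/T\ge\varepsilon^2/4-CT(\varepsilon n)^{-1/6}. \tag{4.1}
$$
Letting $n\to\infty$ proves (i), and with it the first necessity statement in (ii). If $R(\mathbb H,T)\lesssim T^{1-a}$, choose $T\asymp\varepsilon^{-2/a}$ so that the left side of (4.1) is at most $\varepsilon^2/8$. Then $d(2\varepsilon)\lesssim T^6\varepsilon^{-13}$, which proves the second.

For sufficiency, Lemma 3.4 with $\alpha=1/6$ and Lemma 3.6 give
$$
R(\mathbb H,T)\le R(\mathbb H^+,T)\le C\Big\{T4^{-J}+\sum_{j=1}^Jd_j\log(\mathrm e+T4^{-j}/d_j)+\log T\Big\}. \tag{4.2}
$$
If all $d_j$ are finite, then $\limsup R/T\le C4^{-J}$ for every $J$, so $R=o(T)$.

Suppose that $d_j\lesssim2^{jr}$, and choose $J$ with $2^{J(2+r)}\asymp T$. Since $u\log(\mathrm e+a/u)$ increases in $u$, the sum in (4.2) is of order at most $\sum_{j\le J}2^{jr}(1+J-j)\lesssim2^{Jr}$. Thus
$$
R(\mathbb H,T)\le R(\mathbb H^+,T)\lesssim T^{r/(2+r)}. \tag{4.3}
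$$
This completes the proof. □

### 4.2. Proof of Theorem 2.2

The upper bound in (2.3) follows from Lemmas 3.4 and 3.5, with $\alpha=K^{-1/5}/6$ and $S'\downarrow S(\mathbb H,KT)$.

For the lower bound, restrict the prediction problem to simple paths by Lemma 3.1. Form the product of Lebesgue measure on $[0,T]$, a probability measure charging every simple path, and Wiener measure. The predictors bounded by 1 form a closed, bounded, convex subset of the corresponding $L_2$ space. This set is therefore weakly compact.

For each $(h,x)$, the law of $Y$ is absolutely continuous with respect to Wiener measure. So the risk is convex and norm continuous on this set, and hence weakly lower semicontinuous. By the minimax theorem (Fan, 1953), $S(\mathbb H,T)$ is the supremum of the Bayes prediction risks over finitely supported priors on $(h,x)$.

Fix such a prior. Let $(\mathscr O_t)$ be generated by $(X,Y)$, and let $p(t)=E[\eta(X(t))\mid\mathscr O_t]$ be the Bayes predictor. Define the further covariate by
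$$
U(t)=\delta^{-1}\int_{(t-\delta)\vee0}^tp(s)\,ds .
$$
It is continuous, adapted and bounded by 1, and $E\|U-p\|^2\to0$ as $\delta\to0$.

Apply Lemma 3.2 to $\mathbb H^+$, with the random function $\eta(x)+0\cdot u$ and with $g(x,u)=u$. Letting $\delta\to0$ gives $R(\mathbb H^+,T)\ge\frac14E\|\eta-p\|^2$. Taking the supremum over priors proves (2.3).

For (i), let $\eta$ be a constant $\theta$ that is uniform on $[-1,1]$. Since $Y(T)/T-\theta$ has variance $1/T$, the conditional differential entropy of $\theta$ is at most $\frac12\log(2\pi\mathrm e/T)$. By (3.3), for $T\ge20$,
$$
S(\mathbb H,T)\ge\log(2T/\pi\mathrm e)\ge\tfrac12\log T .
$$
Now take $K=1$ in (2.3). For (ii), let $K$ be a fixed power of 2, let $T\to\infty$, and then let $K\to\infty$. □

### 4.3. Proof of Theorem 2.3

Take an $\varepsilon$-shattered tree of depth $k$. Let $\sigma$ be uniform, and set $\eta=h_\sigma$ and $\Delta=T/k$. During the $i$th interval of length $\Delta$, hold the covariate at $x_v$, where $v=(\sigma_1,\dots,\sigma_{i-1})$. Given $\sigma$, this path is nonrandom.

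Let $Y^i$ be the increment process on the $i$th interval, and let $\mathscr G_i$ be generated by $v$ and $Y^1,\dots,Y^{i-1}$. Giving a predictor access to $\mathscr G_i$ cannot increase its Bayes risk. So, by (3.3),
$$
S(\mathbb H,T)\ge2\sum_iI(\sigma;Y^i\mid\mathscr G_i).
$$
Writing Ent for entropy, the chain rule gives
$$
k\log2=\sum_i\big[I(\sigma;Y^i\mid\mathscr G_i)+\operatorname{Ent}(\sigma_i\mid\mathscr G_i,Y^i)\big].
$$

Set $u=\Phi(\varepsilon\sqrt\Delta)-1/2$, where $\Phi$ is the standard normal distribution function. The sign of $Y^i(\Delta)-s_v\Delta$ differs from $\sigma_i$ with probability at most $1/2-u$. By the inequalities of Fano and Pinsker, $\operatorname{Ent}(\sigma_i\mid\mathscr G_i,Y^i)\le\log2-2u^2$. Hence
$$
S(\mathbb H,T)\ge4ku^2\ge c\min\{k,T\varepsilon^2\}.
$$
By Theorem 2.2, $R(\mathbb H^+,T)\ge c\psi(T)$.

For the upper bound, let $J\ge0$ be the largest integer such that $4^J\le T$ and $d_j\le T4^{-j}$ for $1\le j\le J$. Then $d_j\le\psi(T)$ for these $j$, and maximality gives $T4^{-J}\le4\max\{1,\psi(T)\}$. The asserted bound now follows from (4.2).

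If $d(\varepsilon)\asymp\varepsilon^{-r}$, then $\psi(T)\asymp T^{r/(2+r)}$, and (4.3) is the matching upper bound. □

### 4.4. Proof of Theorem 2.4

We have $\langle\eta,\tilde U\rangle=\beta\mathcal J$. Given an estimate $\hat\eta$, set $\hat\beta=\langle\hat\eta,\tilde U\rangle/\mathcal J$ when $\mathcal J>0$. By the Schwarz inequality, $\mathcal J(\hat\beta-\beta)^2\le\|\hat\eta-\eta\|^2$. The upper bound follows from example (a).

For the lower bound, set
$$
k=\lfloor c_1T^{L/(2\mu+L)}\rfloor,\qquad \Delta=T/k,\qquad b=\Delta^{-1/2}.
$$
If $c_1=c_1(\mu,L)$ is small, then $b$ is at most a small multiple of $k^{-\mu/L}$. Using smooth bumps with disjoint supports, we can then find distinct points $z_1,\dots,z_k$ and functions $h_\sigma\in\mathbb H$ with $h_\sigma(z_j)=b\sigma_j$.

Let $\sigma$ be uniform, $h=h_\sigma$ and $\beta=0$. For $(j-1)\Delta<t\le j\Delta$, set
$$
X(t)=z_j,\qquad U(t)=\tanh\{b[Y(t)-Y((j-1)\Delta)]\}.
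$$
By Bayes' formula, the conditional mean of the drift given the observed past is $bU(t)$. By Lemma 3.2, the same law of $(X,U,Y)$ arises from a model with $h=0$ and $\beta=b$. Since $\hat\beta^2+(\hat\beta-b)^2\ge b^2/2$, the maximal risk is at least $\frac14b^2P(\mathcal J\ge\lambda T)$.

By Brownian scaling and symmetry, $\mathcal J/T$ is the average of $k$ independent copies of
$$
\zeta=\min_a\int_0^1[\tanh(s+W(s))-a]^2\,ds ,
$$
which is almost surely positive. Set $\lambda_0=E\zeta/2$. Then $P(\mathcal J\ge\lambda T)\to1$, while $b^2\asymp T^{-2\mu/(2\mu+L)}$. □

## Appendix A. Free knot splines and the examples

**Proof of Corollary 2.1.** (i) Let $\theta>0$ be small and set $z_l=\theta^l$ for $1\le l\le2^k$. If $\gamma=z_j$, then $h_\gamma(z_l)=-1$ for $l\le j$, and $h_\gamma(z_l)\ge\varepsilon$ for $l>j$, where $\varepsilon=2(1-\theta)^{m-1}-1$. Bisection on $j$ gives an $\varepsilon$-shattered tree of depth $k$ centered at zero. Apply Lemma 3.3, let $k\to\infty$, and then let $\theta\to0$. For $m=1$, any decreasing sequence in the given interval serves, with $\varepsilon=1$.

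(ii) The approximating splines are bounded by 2, so their B-spline coefficients are uniformly bounded (Schumaker, 1981). Under the mesh ratio condition, each B-spline is a Lipschitz function of the knots, in the supremum norm, with constant $O(N)$; see the proof of Lemma 3.3 in SH. Discretizing knots and coefficients gives a $T^{-1/2}$-net with log-cardinality $A\lesssim N\log T$.

Truncate its members to $[-1,1]$. Let $Q$ be uniform on the net, and let $Q_{h,x}$ be the point mass at a member nearest to $h$. This is an $(A,2T\rho^2+2)$-code, and Lemma 3.4 applies. □

**The indicator class of Section 2.2.** Bisection gives $(1/2)$-shattered trees of every depth centered at $1/2$. So $d(1/2)=\infty$, and Lemma 3.3 gives $R\ge T/16$ once that constant is adjoined.

Without the constant the class is totally ordered, so $\|h-\eta\|^2=|\langle h-\eta,1\rangle|$. Choose a rational $\gamma$ for which $|Y(T)-\langle h,1\rangle|$ is within 1 of its infimum over the class. The loss is then at most $2|W(T)|+1$.

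**Examples (a) and (c).** The functions $h_\sigma$ in (2.2) are $2\varepsilon$-separated in the supremum norm. Hence $2^{d(\varepsilon)}$ is at most the size of any $(\varepsilon/2)$-net in that norm.

In (a), the classical entropy bound for Hölder balls gives $d(\varepsilon)\lesssim\varepsilon^{-L/\mu}$. Disjoint bumps give the reverse inequality.

In (c), a member with $a>\varepsilon/2$ has $\log_2\gamma\le(2/\varepsilon)^r$, so $d(\varepsilon)\lesssim\varepsilon^{-r}$. Bisection on $\gamma\le2^k$ with $a=(k+1)^{-1/r}$ gives the reverse inequality. Theorem 2.3 applies in both cases.

Along a fixed path, the class $\mathbb H^+$ of (c) has a net of radius 1 in $\|\cdot\|$ whose size is polynomial in $T$. This gives risk $O(\log T)$ for nonrandom covariates.

**Example (b).** Take independent uniform priors on the $\theta_k$ and the path $x(t)=t/T$. The cosines are orthogonal along this path. So (3.3) and the entropy argument of Section 4.2 give
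$$
S(\mathbb H,T)\ge\sum_k\log^+(cT4^{-k})\sim(\log T)^2/(4\log2).
$$
Conversely, the Bayes predictor for the uniform prior on a supremum norm $\varepsilon$-net of size $M$ has risk at most $T\varepsilon^2+2\log M$. Indeed, this risk is twice the divergence from the true law to the mixture, and the mixture dominates each of its components divided by $M$.

Take $\varepsilon=T^{-1/2}$. Retain $k_0=\lceil\log_2(2/\varepsilon)\rceil$ coefficients and round each to accuracy $\varepsilon/(2k_0)$. Then
$$
2\log M\le\sum_k\log^+(T4^{-k})+O(\log T\log\log T).
$$
Hence $S(\mathbb H,T)\sim(\log T)^2/(4\log2)$, and Theorem 2.2(ii) applies. For nonrandom covariates, least squares on $U$ and the first $k_0$ cosines has risk $O(\log T)$.
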